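# The Limits of Maxing under Approximate Transitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC maximum selection (maxing) among $n$ elements takes linearly many noisy comparisons under Medium Stochastic Transitivity (MST), and quadratically many under Weak Stochastic Transitivity (WST). We determine how far from MST the linear bound extends. Consider WST models whose preference probabilities lie within $\eta$ of those of an MST model, with the ratio $\eta/\epsilon$ fixed. For $\epsilon\le1/8$ and a fixed error probability of at most $1/8$, finding an $\epsilon$-maximum takes $\Theta(n/\epsilon^2)$ comparisons if $\eta<\epsilon/4$, $\Theta(n\log n/\epsilon^2)$ if $\epsilon/4\le\eta<\epsilon/2$, and $\Theta(n^2/\epsilon^2)$ if $\eta\ge\epsilon/2$. We also find how the expected number of comparisons depends on the error probability. If MST is replaced by Strong Stochastic Transitivity, the middle phase disappears.

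## 1. Introduction

### 1.1. Background and motivation

Falahatgar et al. (2018) asked for the most general preference model that allows fast maxing. They proved a quadratic lower bound under WST and gave a linear algorithm under MST. For maxing, MST therefore looks as good as the more restrictive Strong Stochastic Transitivity.

MST imposes exact inequalities on the preference probabilities, and a small perturbation can break them. We measure how large a perturbation linear maxing survives. One might expect a single jump from linear to quadratic complexity. There are two jumps, and between them selecting one element takes order $n\log n$ comparisons.

### 1.2. Notation and problem formulation

Comparing $x,y\in[n]$ returns $x$ with unknown probability $\frac12+\tilde p_{x,y}$, independently of earlier comparisons. The *biases* satisfy $\tilde p_{y,x}=-\tilde p_{x,y}$. We say that $x$ *$t$-beats* $y$ if $\tilde p_{x,y}>t$. An *$\epsilon$-maximum* is an element that no element $\epsilon$-beats.

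A model satisfies WST if some total order $\succ$ has $\tilde p_{x,y}\ge0$ for all $x\succ y$. The following further conditions concern all triples $x\succ y\succ z$.

- Medium Stochastic Transitivity (MST): $\tilde p_{x,z}\ge\min(\tilde p_{x,y},\tilde p_{y,z})$.
- Strong Stochastic Transitivity (SST): $\tilde p_{x,z}\ge\max(\tilde p_{x,y},\tilde p_{y,z})$.
- Stochastic Triangle Inequality (STI): $\tilde p_{x,z}\le\tilde p_{x,y}+\tilde p_{y,z}$.

For a class $\mathcal C$, let $\mathcal C_\eta$ consist of the **WST** models $\tilde p$ for which some $\tilde q\in\mathcal C$ satisfies $|\tilde p_{x,y}-\tilde q_{x,y}|\le\eta$ for all $x,y$. The orders of $\tilde p$ and $\tilde q$ may differ. Comparisons, $\epsilon$-maxima and $\succ$ always refer to $\tilde p$.

A maxing algorithm knows $n,\epsilon,\eta,\delta$ and must output an $\epsilon$-maximum with probability $\ge1-\delta$ on every model in its class. Its complexity is its largest **expected** number of comparisons over the class. Throughout, $n\ge2$ and $0<\epsilon,\delta\le1/8$.

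### 1.3. Related work

Feige et al. (1994) solved maxing when all pairs have the same noise level. Yue & Joachims (2011) studied PAC maxing under STI and a multiplicative relaxation of SST. The optimal complexity $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ was obtained for SST with STI by Falahatgar et al. (2017b), and for SST alone by Falahatgar et al. (2017a).

The closest work is Falahatgar et al. (2018). It extends that bound to MST for $\delta\ge\min(1/n,e^{-n^{1/4}})$, with a comparison count that holds with probability $1-\delta$. It also proves $\Omega(n^2)$ for WST through a linear jigsaw puzzle. We build on this puzzle, and on their idea of filtering with an anchor that few elements beat.

Later work treats best-$k$ selection under SST and STI (Ren et al., 2020), exact ranking without SST (Lou et al., 2022), and gap-dependent identification of an exact Condorcet winner (Saad et al., 2026). Ajtai et al. (2015) and Acharya et al. (2016) trade accuracy against comparisons when elements have real values and close pairs are answered adversarially. We know of no earlier result locating the thresholds for additive perturbations of MST.

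We borrow several tools. TEST adapts the doubling procedure of Grossman & Moshkovitz (2015). We raise confidence by verifying candidates, as in Karnin (2016), using median elimination (Even-Dar et al., 2006). The proof of Lemma 11 is in the spirit of the sampling lemma of Gärtner & Welzl (2001).

## 2. New results and Outline

**Near MST** We ask two questions. 1a) For which $\eta$ does $\mathrm{MST}_\eta$ allow linear maxing? 1b) What is the complexity beyond that point?

1a) For a fixed ratio $\eta/\epsilon$, maxing is linear exactly when $\eta<\epsilon/4$. Theorem 13 gives the algorithm, and Theorem 4 shows that $\eta=\epsilon/4$ already forces $\Omega(n\log n/\epsilon^2)$ comparisons. 1b) This bound is tight for $\epsilon/4\le\eta<\epsilon/2$ (Theorem 9). From $\eta=\epsilon/2$ on, the complexity is quadratic (Theorem 2 and Lemma 8).

**Near SST** 2) Does SST behave in the same way? No. Theorem 9 shows that maxing stays linear for all fixed $\eta/\epsilon<1/2$.

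| Distance | $\mathrm{SST}_\eta$ or $(\mathrm{SST{+}STI})_\eta$ | $\mathrm{MST}_\eta$ or $(\mathrm{MST{+}STI})_\eta$ |
|---|---|---|
| $0\le\eta<\epsilon/4$ | $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ | $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ |
| $\epsilon/4\le\eta<\epsilon/2$ | $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ | $\Theta(\frac n{\epsilon^2}\log\frac n\delta)$ |
| $\eta\ge\epsilon/2$ | $\Theta(\frac n{\epsilon^2}(n+\log\frac1\delta))$ | $\Theta(\frac n{\epsilon^2}(n+\log\frac1\delta))$ |

*Table 1.* Expected complexity of maxing for $\epsilon,\delta\le1/8$. All models satisfy WST. Constants depend only on $\eta/\epsilon$.

**Interpretation** Perturbation separates MST from SST, although their unperturbed complexities agree. The logarithm in the middle phase is due to noise. One run of our procedure there makes only $\mathcal O(n)$ threshold tests, but it makes them at high confidence, and Theorem 4 shows that the resulting cost is unavoidable.

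## 3. Lower bounds

### 3.1. Noisy jigsaw puzzle

We need a version of the jigsaw bound in which the pieces are sets and the answers are noisy. Partition the elements into $m$ known *cells*, arranged in a uniformly random linear order. Biases inside cells are fixed. When cell $v$ directly follows cell $u$, the biases between their elements are given by a fixed table $b^{u,v}$ with entries in $[-\epsilon,\epsilon]$. All other biases are zero.

**Lemma 1.** *For $m\ge100$, an algorithm making at most $10^{-8}m^2/\epsilon^2$ comparisons names the last cell with probability $\le1/8$.*

Cells of size one give the second part of the next theorem. The first part is a standard bound, which we include for completeness. Proofs are in Appendix A.

**Theorem 2.** *Maxing for $(\mathrm{SST{+}STI})_\eta$ requires $\Omega(\frac n{\epsilon^2}\log\frac1\delta)$ comparisons for all $\eta\ge0$, and $\Omega(n^2/\epsilon^2)$ comparisons for $\eta\ge\epsilon/2$.*

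### 3.2. Lower bound for $\eta\ge\epsilon/4$

At distance $\epsilon/4$ from MST, the two ends of any chain of $\epsilon$-wins have a visible bias, so we cannot hide one long chain. We cut it into many short chains instead. Each cut creates an $\epsilon$-maximum, but it is hard to tell a cut from a place where the next element has not been found yet.

Let $m=\lfloor n^{2/3}\rfloor$, $M=\lfloor n^{1/4}\rfloor$ and $\alpha=n^{-1/8}$, with $n$ large. Each of $m$ cells contains $M+1$ known elements, called *posts*, in a known order. Consecutive posts of a cell enclose a *gap*. Draw the following independently:

- a uniformly random order of the cells, from lowest to highest;
- a uniformly random injection $\varphi$ from the $mM$ gaps to the elements that are not posts;
- for each gap, whether it is *open*, with probability $\alpha$, or *closed*.

In each closed gap $g$, place $\varphi(g)$ between the two posts. All remaining elements are *spares*. They join cell 1, wherever that cell lies, and sit below its posts in the order of their labels. This defines a total order.

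Three kinds of pairs are *links*:

- a placed element and either of its two posts;
- the highest post of a cell and the lowest post of the next cell;
- a spare and the lowest post of cell 1.

For $x\succ y$, set

$$
B_{x,y}=\begin{cases}
\epsilon&\text{if }\{x,y\}\text{ is a link},\\
\epsilon/2&\text{for other pairs in equal or consecutive cells, unless both are spares},\\
0&\text{otherwise.}
\end{cases}
$$

Let $B^\mu$ be the model with biases $B_{x,y}+\mu$ for $x\succ y$, where $0<\mu<\epsilon/2$. Its $\epsilon$-maxima are the highest post of the last cell and the lower posts of the open gaps.

**Lemma 3.** *If every cell has an open gap, then $B^\mu\in(\mathrm{MST{+}STI})_{\epsilon/4}$.*

Lemma 1 hides the last cell. To output an open gap $g$, an algorithm must overcome prior odds of about $n^{1/8}$ that $g$ is closed. This takes $\Omega(\log n/\epsilon^2)$ comparisons involving $\varphi(g)$, which could be any of $\Omega(n)$ spares. Proofs are in Appendix B.

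**Theorem 4.** *For $\eta\ge\epsilon/4$, maxing for $(\mathrm{MST{+}STI})_\eta$ requires $\Omega(n\log n/\epsilon^2)$ comparisons.*

## 4. Building blocks

**Outline** This section presents a threshold test, a way to choose an anchor, and a way to raise confidence. Proofs are in Appendix C. Our algorithms use closeness to MST only through the following property.

**Lemma 5.** *Let $\tilde p\in\mathrm{MST}_\eta$, $t\ge\eta$ and $k\ge1$. If $c_i$ $t$-beats $c_{i-1}$ for $i=1,\dots,k$, then $c_k$ $(t-2\eta)$-beats $c_0$.*

### 4.1. TEST

TEST$(x,y,t,\gamma,\beta)$, for $0<\gamma\le1$ and $0<\beta\le1/2$, works in stages. Stage $i\ge1$ makes $m_i=2^i\lceil8\gamma^{-2}\ln\frac1\beta\rceil$ fresh comparisons of $x$ and $y$. It returns NO if the empirical bias of $x$ is below
$$s_i=t+\frac\gamma4+\frac\gamma{2i}.$$
Once a stage with $m_i\ge80\gamma^{-2}\ln n$ is passed, TEST returns YES.

**Lemma 6.** *If $\tilde p_{x,y}\le t$, TEST returns YES with probability $\le n^{-10}$. If $\tilde p_{x,y}\ge t+\gamma$, it returns NO with probability $\le\beta$. For every bias, its number $W$ of comparisons satisfies*
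$$W=\mathcal O\Big(\gamma^{-2}\log\frac n\beta\Big),\qquad \mathbb E[W\,1_{\rm NO}]=\mathcal O\Big(\gamma^{-2}\log\frac1\beta\Big).$$

We analyze each procedure in its *ideal run*, which corrects two kinds of wrong answers:

- a YES when $\tilde p_{x,y}\le t$;
- a NO when $\tilde p_{x,y}\ge t+\gamma$ and $\beta\le n^{-10}$.

Calls remain independent, and Lemma 6 still holds. Our procedures make $\mathcal O(n^3)$ calls in their ideal runs, so real and ideal runs agree with probability $1-\mathcal O(n^{-7})$.

### 4.2. ANCHOR

ANCHOR$(\xi)$ starts with any element $a$ and performs $n$ steps. Each step draws a uniformly random element $e$ and replaces $a$ by $e$ if TEST$(e,a,0,\xi,1/2)$ says YES. The output $a_0$ is the element held at the start of a uniformly random step. Let
$$U=\{e:\tilde p_{e,a_0}>\xi\},$$
and call $a_0$ *good* if $|U|\le1000\sqrt n$.

**Lemma 7.** *Under WST, the ideal run of ANCHOR uses $\mathcal O(n/\xi^2)$ comparisons in expectation and outputs a good anchor with probability $\ge0.99$.*

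### 4.3. Verification

**Lemma 8.** *Assume WST and $0<\xi\le\epsilon$.*

*(a) A $\xi$-maximum of a $k$-element set can be found with probability $\ge0.99$ using $\mathcal O(k^2/\xi^2)$ comparisons.*

*(b) Suppose a procedure uses at most $T$ comparisons and finds an $(\epsilon-\xi)$-maximum with probability $\ge1/10$. Then there is a maxing algorithm of complexity $\mathcal O(T+\frac n{\xi^2}\log\frac1\delta)$.*

With $\xi=\epsilon/2$, this gives the upper bounds in the last row of Table 1. It also handles bounded $n$ in the theorems below, so we assume from now on that $n$ is large.

## 5. PAC maxing for $\eta<\epsilon/2$

Near MST, we find at high confidence the elements that clearly beat a good anchor, and then climb among them along strong wins. Lemma 5 keeps the climb inside this set. Near SST, only one particular element has to survive the filter, so constant confidence is enough. The proof is in Appendix D.

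**Theorem 9.** *Let $\eta<\epsilon/2$. There are maxing algorithms of expected complexity*
$$\mathcal O\Big(\frac n{(\epsilon-2\eta)^2}\log\frac n\delta\Big)\ \text{ for }\mathrm{MST}_\eta,\qquad \mathcal O\Big(\frac n{(\epsilon-2\eta)^2}\log\frac1\delta\Big)\ \text{ for }\mathrm{SST}_\eta .$$

## 6. PAC maxing for $\eta<\epsilon/4$

**Outline** A constant-confidence filter loses a constant fraction of the relevant elements. A climb through the survivors $Z$ may then stop only because its next element was lost. We therefore accept a climb from $a$ only if it uses up *all* elements of $Z$ that clearly beat $a$. We show that such a climb probably exists, and that the first one found probably ends at an $\epsilon$-maximum.

In this section $\tilde p\in\mathrm{MST}_\eta$ and
$$\xi=\frac{\epsilon-4\eta}6,\qquad \tau=2\eta+3\xi,\qquad t_j=\tau+\frac{j\xi}{j+1},\qquad J=\lceil10\log_2n\rceil .$$

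### 6.1. TRY

Write $x\lhd y$ if TEST$(y,x,\epsilon-2\xi,\xi,n^{-10})$ says YES. Each such answer is computed when first needed and then stored. *Scan $j$* of an element $y$ at $a$ is the call TEST$(y,a,t_{j-1},t_j-t_{j-1},2^{-j})$. The rising thresholds make late, expensive rejections rare.

**Algorithm 1** TRY$(a,Z)$

1. Draw an integer $\ell_a\ge0$ with $\Pr(\ell_a=i)=2^{-i-1}$.
2. Run scan 1 on $Z$, collecting the YES elements in $Y$. Reject as soon as $|Y|>\ell_a$.
3. Reject unless all of $Y$ can be arranged as a path $a\lhd y_1\lhd\dots\lhd y_k$.
4. For $j=2,\dots,J$, run scan $j$ on $Z\setminus Y$. Reject at the first YES.
5. Accept and return $y_k$, or $a$ if $Y$ is empty.

### 6.2. Full Algorithm

ROBUST-MAX builds its list $R$ of starting points from a separate sample. Given the anchor, $R$ and $Z$ are independent.

**Algorithm 2** ROBUST-MAX

1. Set $a_0\leftarrow$ ANCHOR$(\xi)$.
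2. Let $X$ contain each $e$ for which TEST$(e,a_0,\xi,\xi,1/4000)$ says YES.
3. Start with $R=\{a_0\}$. Process each $a$ that enters $R$ once, adding every $e\in X\setminus R$ for which TEST$(e,a,\tau-\xi,\xi,1/4000)$ says YES.
4. For each $e\in[n]$, run TEST$(e,a_0,\xi,\xi,1/100)$. On YES, put $e$ in $Z$ with probability $0.99$.
5. Run TRY$(a,Z)$ for $a\in R$ in label order. Output the result of the first call that accepts, or $a_0$ if none does.

The next three lemmas concern the ideal run, conditioned on $a_0$. Proofs are in Appendix E.

**Lemma 10.** *With probability $\ge0.95$, some call to TRY accepts.*

**Lemma 11.** *The probability that some call accepts and the output is not an $(\epsilon-\xi)$-maximum is at most $1/12$.*

**Lemma 12.** *If $a_0$ is good, Steps 2–5 use $\mathcal O(n/\xi^2)$ comparisons in expectation.*

**Theorem 13.** *For $\eta<\epsilon/4$, there is a maxing algorithm for $\mathrm{MST}_\eta$ of expected complexity*
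$$\mathcal O\Big(\frac n{(\epsilon-4\eta)^2}\log\frac1\delta\Big).$$

## 7. Conclusion

For WST models and every fixed ratio $\eta/\epsilon$, we determined the expected complexity of maxing at distance $\eta$ from MST or SST. Near MST, linear maxing ends at $\eta=\epsilon/4$ and quadratic complexity begins at $\eta=\epsilon/2$. Near SST, both happen at $\epsilon/2$. We have not determined the optimal rates when $\eta/\epsilon$ approaches a threshold from below, or treated perturbations that violate WST.

## A. Jigsaw lower bound

### A.1. Two preliminary facts

**Coins.** Consider two coins with biases in $[-1/4,1/4]$ that differ by at most $2\epsilon$. Their KL divergence is at most $(2\epsilon)^2/(3/16)\le22\epsilon^2$. The two values of their log-likelihood ratio are at most $11\epsilon$ apart, because the derivative of $\ln\frac p{1-p}$ is at most $16/3$ on $[1/4,3/4]$.

**Removing $\mu$.** Let $B$ be a WST model with biases in $\{0,\pm\epsilon/2,\pm\epsilon\}$. A *sink* is an element against which no element has bias $\epsilon$. Define $B^\mu$ as in Section 3.2. Its $\epsilon$-maxima are exactly the sinks of $B$.

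Take a maxing algorithm of complexity $T/8$, and stop it with an arbitrary output if it would exceed $T$ comparisons. By Markov's inequality, it still succeeds with probability $\ge3/4$ on its class. Its output distribution is now continuous in the biases. So if $B^\mu$ is in the class for all small $\mu>0$, then on $B$ it outputs a sink with probability $\ge3/4$.

### A.2. Proof of Lemma 1

Let $K=10^{-5}/\epsilon^2$. Call an unordered pair of cells *heavy* once more than $K$ comparisons have been made between them. At most $m^2/1000$ pairs become heavy.

Suppose two models differ on at most six pairs of cells, with biases there in $[-\epsilon,\epsilon]$. Stop the run when it requests a comparison that would make one of these pairs heavy. By the chain rule and Pinsker's inequality, the two stopped runs have total variation distance at most
$$\sqrt{6K\cdot22\epsilon^2/2}<0.03. \tag{1}$$

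First arrange the cells in a uniformly random directed *cycle*, with successor map $\sigma$. We show that a random consecutive pair is rarely heavy.

Choose a uniformly random set $S$ of three cells, and name them $u,v,w$ in cyclic order. Define $\sigma'$ by
$$\sigma'(u)=\sigma(v),\qquad\sigma'(v)=\sigma(w),\qquad\sigma'(w)=\sigma(u),$$
and let it agree with $\sigma$ elsewhere. Then $\sigma'$ is again a single cycle, and for fixed $S$ the map $\sigma\mapsto\sigma'$ is an involution. Put
$$D=\{\{c,\sigma(c)\}:c\in S\},\qquad D'=\{\{c,\sigma'(c)\}:c\in S\}.$$
The two models differ only on $D\cup D'$. Let $h$ and $h'$ be the probabilities that the run on $\sigma$ makes some pair of $D$, respectively $D'$, heavy.

The run on $\sigma$ is independent of $S$. A fixed pair $\{c,d\}$ lies in $D'$ only if $\{c,\sigma^{-1}(d)\}$ or $\{d,\sigma^{-1}(c)\}$ is a two-element subset of $S$. Hence
$$h'\le\frac{m^2}{1000}\cdot\frac{12}{m(m-1)}<0.013 .$$

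Let $E$ be the event that some pair of $D\cup D'$ becomes heavy and the first such pair lies in $D$. Then $h\le\Pr_\sigma(E)+h'$. By (1) and the involution,
$$\Pr_\sigma(E)\le\Pr_{\sigma'}(\text{some pair of }D\text{ is heavy})+0.03=h'+0.03 .$$
Thus $h<0.06$. In particular, for a uniformly random cell $c$, the pair $\{c,\sigma(c)\}$ becomes heavy with probability less than $0.06$.

Setting the biases of this pair to zero gives a uniformly random linear order with last cell $c$. On the cycle, with probability $\ge1-0.06-1/m$, the pair never becomes heavy and the output is not $c$. By (1), this event has probability $\ge0.9$ on the linear order. ∎

### A.3. Proof of Theorem 2

Let $P_0$ be the model with all biases zero. In $P_j$, element $j$ has bias $2\epsilon$ against every other element, and the remaining biases are zero. All these models satisfy SST and STI.

Under $P_0$, at least $n-1$ elements $j$ are output with probability $\le1/2$. Under $P_j$, element $j$ is output with probability $\ge1-\delta$. Let $N_j$ count the comparisons involving such a $j$. The chain rule and data processing give
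$$22\epsilon^2\,\mathbb E_0N_j\ge\mathrm{kl}(\tfrac12,1-\delta)\ge\tfrac12\ln\tfrac1{4\delta},$$
where $\mathrm{kl}$ is the binary KL divergence. Summing over $j$ proves the first bound. This bound also implies the second bound, and Theorem 4, for bounded $n$.

For $n\ge100$, order the elements at random. Let $B$ have bias $\epsilon$ on consecutive pairs and zero elsewhere. Then $B^\mu$ is within $\epsilon/2$ of the model with constant bias $\epsilon/2+\mu$, which satisfies SST and STI. The only sink is the last element, so Appendix A.1 and Lemma 1 give $\Omega(n^2/\epsilon^2)$. ∎

## B. Lower bound for $\eta\ge\epsilon/4$

### B.1. Proof of Lemma 3

For $x\succ y$, say that $x$ is *joined* to $y$ if an ascending path of links leads from $y$ to $x$. Set $\tilde q_{x,y}=3\epsilon/4+\mu$ for joined pairs and $\tilde q_{x,y}=\epsilon/4+\mu$ otherwise. Being joined is transitive, so $\tilde q$ satisfies MST.

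Let $x\succ y\succ z$ with $x$ joined to $z$. Either $y$ lies on the path, or $y$ is a spare and the path visits the lowest post of cell 1. In both cases $x$ is joined to $y$. Hence $\tilde q_{x,z}\le\tilde q_{x,y}$ for all triples $x\succ y\succ z$, which implies STI.

No ascending path of links crosses an open gap, so none meets three cells. Joined pairs therefore lie in equal or consecutive cells, and their upper element is not a spare. Thus $B_{x,y}\in\{\epsilon/2,\epsilon\}$ for joined pairs, and $B_{x,y}\in\{0,\epsilon/2\}$ for the others. In each case $B_{x,y}+\mu$ is within $\epsilon/4$ of $\tilde q_{x,y}$. ∎

### B.2. Proof of Theorem 4

Some cell lacks an open gap with probability at most $m\exp(-\alpha M)=o(1)$. By Lemma 3 and Appendix A.1, a maxing algorithm of complexity $T/8$ yields an algorithm that makes at most $T$ comparisons and finds a sink of the random model $B$ with probability $\ge3/4-o(1)$.

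Suppose $T\le10^{-7}n\ln n/\epsilon^2$, and put $K=10^{-5}\ln n/\epsilon^2$. The algorithm can succeed in three ways.

**It outputs the highest post of the last cell.** Condition on $\varphi$ and on which gaps are open. What remains is the puzzle of Lemma 1, and $T\le10^{-8}m^2/\epsilon^2$ for large $n$. This case has probability $\le1/8$.

**It outputs the lower post of an open gap $g$, and $\varphi(g)$ was compared more than $K$ times.** Condition on the cell order, the set of open gaps, the values of $\varphi$ on closed gaps, and the run. The first three determine $B$, so $\varphi(g)$ is still uniform among the spares. There are at least $n-m(2M+1)\ge n/2$ spares, and at most $2T/K$ elements were compared more than $K$ times. This case has probability at most $4T/(Kn)\le0.04$.

**It outputs the lower post of an open gap $g$, and $\varphi(g)$ was compared at most $K$ times.** For any gap $g$, let $A_g$ be the event that its lower post is output and $\varphi(g)$ is compared at most $K$ times. These events are disjoint.

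Fix $g$, and condition on $\varphi$, the cell order and the states of the other gaps. The models with $g$ open and with $g$ closed differ only on pairs containing $\varphi(g)$. Let $\Lambda$ be the log-likelihood ratio, open over closed, of the first $\lfloor K\rfloor$ comparisons involving $\varphi(g)$, or of all of them if there are fewer. By Appendix A.1 and the Azuma–Hoeffding inequality,
$$\Pr_{\rm open}\Big(\Lambda>22K\epsilon^2+\frac{\ln n}{20}\Big)\le\exp\Big(-\frac{2(\ln n/20)^2}{121K\epsilon^2}\Big)\le n^{-4}.$$
The threshold is below $\frac1{16}\ln n$. On $A_g$, $\Lambda$ is the log-likelihood ratio of the whole run, so
$$\Pr_{\rm open}(A_g)\le n^{1/16}\Pr_{\rm closed}(A_g)+n^{-4}.$$
Averaging and summing over the gaps gives
$$\sum_g\Pr(g\text{ open},A_g)\le\frac{\alpha\, n^{1/16}}{1-\alpha}\sum_g\Pr(g\text{ closed},A_g)+n^{-3}=o(1).$$

The total success probability is at most $1/8+0.04+o(1)$, a contradiction for large $n$. ∎

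## C. Building blocks

### C.1. Proof of Lemma 5

Let $\tilde q$ be the nearby MST model. Each $\tilde q_{c_i,c_{i-1}}$ exceeds $t-\eta\ge0$, so the $c_i$ ascend in the order of $\tilde q$. Repeated use of MST gives $\tilde q_{c_k,c_0}>t-\eta$, and hence $\tilde p_{c_k,c_0}>t-2\eta$. ∎

### C.2. Proof of Lemma 6

All thresholds lie in $[t+\gamma/4,t+3\gamma/4]$. If the bias is at most $t$, Hoeffding's inequality bounds the probability of passing the last stage $i$ by $\exp(-m_i\gamma^2/8)\le n^{-10}$. If the bias is at least $t+\gamma$, some stage fails with probability at most $\sum_{i\ge1}\beta^{2^i}\le\beta$. The bound on $W$ follows because the stage lengths double.

A NO at stage $i\ge2$ requires passing stage $i-1$ and failing stage $i$. We have $s_{i-1}-s_i\ge\gamma/(2i^2)$. If the bias is below the midpoint of these thresholds, the first event needs a deviation of at least $\gamma/(4i^2)$. Otherwise the second event does. So this NO has probability at most
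$$\exp\big(-m_{i-1}\gamma^2/(8i^4)\big)\le2^{-2^{i-1}/i^4}.$$
It costs at most $2^im_1$ comparisons. The products have a convergent sum, so $\mathbb E[W1_{\rm NO}]=\mathcal O(m_1)$. ∎

### C.3. Proof of Lemma 7

Every replacement moves strictly upward in $\succ$. The replacing elements thus form an increasing subsequence of $n$ independent uniform draws. For $\ell\ge4\sqrt n$, such a subsequence of length $\ell$ exists with probability at most
$$\binom n\ell\frac1{\ell!}\le\Big(\frac{8n}{\ell^2}\Big)^\ell\le2^{-\ell}.$$
So the expected number of replacements is at most $5\sqrt n$.

A step that starts at $a$ makes a replacement with probability at least $|\{e:\tilde p_{e,a}>\xi\}|/(2n)$. Summing over the $n$ steps gives $\mathbb E|U|\le10\sqrt n$, and Markov's inequality shows that $a_0$ is good with probability $\ge0.99$. By Lemma 6, the expected cost is $\mathcal O((n+\sqrt n\log n)/\xi^2)$. ∎

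### C.4. Proof of Lemma 8

We use the following theorem of Even-Dar et al. (2006). Given $k$ Bernoulli distributions, median elimination draws $\mathcal O(k\gamma^{-2}\log\frac1\beta)$ samples and, with probability $\ge1-\beta$, returns one whose mean is within $\gamma$ of the largest.

Let $\Delta(a)=\max_e\tilde p_{e,a}$, where $e$ ranges over a $k$-element set containing $a$. Run median elimination over $e$, and then sample the returned pair. This estimates $\Delta(a)$ to within $\gamma$, with error probability $\beta$, using $\mathcal O(k\gamma^{-2}\log\frac1\beta)$ comparisons.

(a) Define a coin for each $a$: estimate $\Delta(a)$ to within $\xi/3$ with error probability $1/8$, and report 1 if the estimate is at most $\xi/2$. The coin of the top element has mean $\ge7/8$. The coin of any element that is not a $\xi$-maximum has mean $\le1/8$. Median elimination with accuracy $1/2$ and error probability $0.01$ needs $\mathcal O(k)$ tosses, each costing $\mathcal O(k/\xi^2)$ comparisons.

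(b) In round $i\ge1$, obtain a fresh candidate $a$ and estimate $\Delta(a)$ to within $\xi/2$ with error probability $\delta2^{-i}$. Output $a$ if the estimate is at most $\epsilon-\xi/2$. The output is wrong with probability $\le\delta$. Each round stops with probability $\ge1/20$, and round $i$ costs $\mathcal O(T+n\xi^{-2}(i+\log\frac1\delta))$. Summing gives the claim. ∎

## D. Proof of Theorem 9

Let $\xi=(\epsilon-2\eta)/4$ and $a_0=$ ANCHOR$(\xi)$. Consider the ideal run, and suppose $a_0$ is good.

**Near MST.** Let $C$ contain each $e$ for which TEST$(e,a_0,\xi,\xi,n^{-10})$ says YES. Then $C\subseteq U$. Starting at $a=a_0$, move to an $e\in C$ for which TEST$(e,a,2\eta+2\xi,\xi,n^{-10})$ says YES. Repeat until a pass through $C$ gives no YES.

Moves ascend in $\succ$, so there are $\mathcal O(n+|C|^2)=\mathcal O(n)$ tests. They cost $\mathcal O(n\xi^{-2}\log n)$ comparisons.

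Suppose some $e$ $(2\eta+3\xi)$-beats the final element. Lemma 5, applied to the moves followed by $e$, gives $\tilde p_{e,a_0}>2\xi$. Then $e\in C$, and the last pass would have produced a YES. Hence the final element is an $(\epsilon-\xi)$-maximum.

**Near SST.** Let $x^*$ be the top element of the nearby SST model $\tilde q$. For all $e$ and $a$,
$$\tilde p_{e,a}\le\tilde q_{e,a}+\eta\le\tilde q_{x^*,a}+\eta\le\tilde p_{x^*,a}+2\eta. \tag{2}$$
Let $C$ contain $a_0$ and each $e$ for which TEST$(e,a_0,\xi,\xi,1/100)$ says YES. Use Lemma 8(a) to find a $\xi$-maximum $b$ of $C$. Output $a_0$ or $b$ with equal probability. Since $|C|=\mathcal O(\sqrt n)$, the expected cost is $\mathcal O(n/\xi^2)$.

If $\tilde p_{x^*,a_0}\le2\xi$, then $a_0$ is an $(\epsilon-\xi)$-maximum by (2). Otherwise, with probability $\ge0.98$, we have $x^*\in C$ and $\tilde p_{x^*,b}\le\xi$, so $b$ is one.

**Raising confidence.** Including the choice of anchor, each ideal procedure succeeds with probability $\ge0.48$. Stop it at a sufficiently large constant times its cost bound. By Markov's inequality and Section 4.1, the real procedure still succeeds with probability $\ge1/10$. Lemma 8(b) completes the proof. ∎

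## E. PAC maxing for $\eta<\epsilon/4$

Fix $a_0$ and consider the ideal run. For the analysis, draw in advance the answers to all tests that might be made.

Let $V$ be the set of elements reachable from $a_0$ by one or more steps, each going to an element that $(\tau-\xi)$-beats the current one. Put $N(a)=\{e:\tilde p_{e,a}>\tau\}$. Then $R\subseteq V\cup\{a_0\}$, and $N(a)\subseteq V$ for all $a\in R$.

By Lemma 5, every $e\in V$ has $\tilde p_{e,a_0}>2\xi$. Therefore, for $e\in V$,
$$\Pr(e\notin X)\le\frac1{4000},\qquad z_e:=\Pr(e\notin Z)\in[0.01,0.02]. \tag{3}$$
All these membership events are independent.

### E.1. Proof of Lemma 10

If $N(a)\cap Z=\emptyset$, every scan at $a$ says NO, and TRY$(a,Z)$ accepts. It suffices to show that $R$ contains such an $a$ with probability $\ge0.95$.

Call $e\in N(a)$ *usable from $a$* if $e\in X$ and the test of $e$ against $a$ in Step 3 of ROBUST-MAX says YES. If $a\in R$, every element usable from $a$ is in $R$. For fixed $a\in V\cup\{a_0\}$ and $e\in N(a)$, (3) shows that $e$ is unusable with probability at most $1/2000\le z_e/20$.

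Consider the following walk from $a_0$, used only in the analysis. At $a$, list $N(a)$ as $e_1\prec\dots\prec e_w$.

- Reveal membership in $Z$ in this order, up to the first $e_j\in Z$. If there is none, the walk *succeeds*.
- Otherwise reveal the usability of $e_j,e_{j+1},\dots$ in turn, and move to the first usable element. If there is none, the walk *fails*.

When the walk arrives at an element, it has revealed nothing about elements above it. So the variables of $N(a)$ are fresh. Given the past, the walk succeeds at $a$ with probability $s=\prod_iz_{e_i}$, and fails there with probability at most
$$\sum_{j=1}^w\ \prod_{i<j}z_{e_i}\prod_{i\ge j}\frac{z_{e_i}}{20}\ \le\ \frac s{19}.$$
Summing over all histories gives $\Pr(\text{fail})\le\Pr(\text{succeed})/19$. The walk ascends, so it ends, and it stays in $R$. Hence it succeeds with probability $\ge19/20$. ∎

### E.2. Proof of Lemma 11

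Condition also on $R$, which is independent of $Z$ and of the randomness in TRY. For $a\in R$ and $e\in[n]$, define two events:

- $F_{a,e}$: the first accepting call is at $a$, and $e$ $(\epsilon-\xi)$-beats its output.
- $G_{a,e}$: the first accepting call is at $a$, and its output is $e$.

The events $G_{a,e}$ are disjoint, and $4/49<1/12$. So it suffices to prove
$$\Pr(F_{a,e})\le\tfrac4{49}\Pr(G_{a,e}). \tag{4}$$

Take an outcome in $F_{a,e}$, with accepted set $Y$ and output $b$. Then $b\lhd e$. Since $\epsilon-2\xi-2\eta=\tau+\xi$, Lemma 5 shows that the end of every nonempty $\lhd$-path from $a$ $(\tau+\xi)$-beats $a$. This applies to $e$, so $e\in V$. It also applies to every $y$ with $e\lhd y$.

All these elements are above $b$, so none belongs to $Y$. If one belonged to $Z$, its scan $J$ would say YES, because $t_J<\tau+\xi$ and $2^{-J}\le n^{-10}$. The call would then have rejected. Hence
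$$e\notin Z,\qquad\text{and no }y\in Z\text{ has }e\lhd y. \tag{5}$$

Now change the outcome in three ways. Put $e$ in $Z$, set scan 1 of $e$ at $a$ to YES, and increase $\ell_a$ by one. We claim that the new outcome lies in $G_{a,e}$.

Consider an earlier starting point $a'$. Let $Y'$ be the set of elements of the old $Z$ whose scan 1 at $a'$ says YES. The new set is $Y'$ or $Y'\cup\{e\}$. Each possible reason for rejecting $a'$ persists:

- If $|Y'|>\ell_{a'}$, the new set is also too large.
- If $Y'$ did not form a path from $a'$, neither does $Y'\cup\{e\}$. By (5), $e$ would have to come last, and deleting it would leave a path on $Y'$.
- If a later scan said YES for an element of the old $Z\setminus Y'$, it still does.

At $a$, the new set is $Y\cup\{e\}$. It respects the increased cap and forms a path ending at $e$. The later scans concern the same elements as before. So the call accepts and returns $e$, as claimed.

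By (5), the event $F_{a,e}$ does not depend on scan 1 of $e$ at $a$. On the remaining variables our change is injective. Putting $e$ in $Z$ multiplies the probability by $(1-z_e)/z_e\ge49$, by (3). Increasing $\ell_a$ multiplies it by $1/2$. The required YES has probability $\ge1/2$, because $\tilde p_{e,a}>t_1$. This proves (4). ∎

### E.3. Proof of Lemma 12

We have $X,Z\subseteq U$ and $R\subseteq U\cup\{a_0\}$, so these sets have size $\mathcal O(\sqrt n)$. Steps 2–4 make $\mathcal O(n)$ tests, of which $\mathcal O(\sqrt n)$ say YES. By Lemma 6, their expected cost is $\mathcal O(n/\xi^2)$.

Condition on $R$ and $Z$. A call at $a$ can reject in scan $i\ge3$ only if some $y\in Z\setminus Y$ has $\tilde p_{y,a}>t_{i-1}$. Given $Y$, fix one such $y$. To reach scan $i$, the call must receive NO for $y$ in scan $i-1$, which has probability at most $2^{1-i}$.

At most one call accepts. Hence the expected number of calls that start scan $j$ is at most $1+|R|2^{2-j}$. This bound holds trivially for $j\le2$.

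Scan $j$ has $\gamma=\xi/(j(j+1))$ and $\beta=2^{-j}$. Each time it is started, its NO answers cost $\mathcal O(|Z|j^5/\xi^2)$ in expectation. The expected cost of all NO answers in scans is therefore
$$\mathcal O\Big(\frac{|Z|}{\xi^2}\sum_{j\le J}j^5\big(1+|R|2^{-j}\big)\Big)=\mathcal O\Big(\frac{|Z|\log^6n+|Z||R|}{\xi^2}\Big)=\mathcal O\Big(\frac n{\xi^2}\Big).$$

In addition, each call has at most $\ell_a+1$ YES answers in scan 1, at most $(\ell_a+1)^2$ tests of $\lhd$, and at most one later YES. These cost $\mathcal O(\xi^{-2}\log^5n)$ per call in expectation. There are $\mathcal O(\sqrt n)$ calls, so their total is also $\mathcal O(n/\xi^2)$. ∎

### E.4. Proof of Theorem 13

By Lemmas 7, 10 and 11, the ideal run has a good anchor and outputs an $(\epsilon-\xi)$-maximum with probability at least $1-0.01-0.05-1/12>0.85$. Stop ROBUST-MAX after $Cn/\xi^2$ comparisons, for a sufficiently large absolute constant $C$. By Lemmas 7 and 12, Markov's inequality and Section 4.1, the real run then succeeds with probability $\ge1/10$. Lemma 8(b), with $\xi=(\epsilon-4\eta)/6$, gives the stated complexity. ∎
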